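# A square law for individual lower bounds in pattern recognition over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antos showed that if a class of regression functions contains a suitable multiscale hypercube, then individual lower rates for pattern recognition come arbitrarily close to the minimax rate. We determine what survives when the hypercube is replaced by convexity. Fix the distribution of the observation, and let a closed convex class have minimax rate $a_n=n^{-\gamma}$, $0<\gamma<1/2$, both for classification and for $L_2$ regression. Then every positive sequence that is $o(a_n^2)$ is an individual lower rate for classification. This is best possible for every such $\gamma$: on some classes one rule has excess error $o(a_n^2)$ for every distribution. The exponent 2 cannot be lowered even for subclasses, with the full minimax rate, of a Hölder ball of smoothness $\beta<1$. If the minimax lower bound for classification is weakened by any factor tending to zero, almost exponential individual rates become possible.

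Keywords: Individual rates of convergence, nonparametric pattern recognition, convex classes.

## 1 Introduction

Let $X$ be an observation with distribution $\mu$ on $\mathcal R^d$, and let $Y\in\{-1,1\}$ be its label. The regression function is $f(x)=\mathbf E\{Y|X=x\}$, so the label 1 has a posteriori probability $(1+f)/2$. The measure $\mu$ is fixed and may be known to the statistician. We write $P_f$ for the distribution of $(X,Y)$ and $\|\cdot\|_q$ for the norm of $L_q(\mu)$, except that $\|\cdot\|_\infty$ is the supremum norm.

A rule $g_n(x)=g_n(x,D_n)\in\{-1,1\}$ is built from a sample $D_n$ of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Its expected error probability exceeds the Bayes error by

$$R_n(f)=\int \mathbf E_f\{(g_n(x)f(x))^-\}\,\mu(dx),\tag{1}$$

where $t^\pm=\max(\pm t,0)$. If $g_n$ is the sign of a regression estimate $\hat f_n$, then

$$R_n(f)\le \mathbf E_f\|\hat f_n-f\|_1\le\big(\mathbf E_f\|\hat f_n-f\|_2^2\big)^{1/2}\tag{2}$$

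(see Devroye, Györfi and Lugosi [8]). Yang [16] proved that for many classes nothing is lost in (2) in the minimax sense: classification and regression have the same rate $a_n$.

A minimax bound may use a different $f$ for each $n$. Antos [1] strengthened Yang's bound for "cubic" smoothness classes. For any rules and any $b_n\to0$, he found a single $f$ with $R_n(f)\ge b_na_n$ infinitely often. His proof needs more than the minimax bound does, namely hypercubes at infinitely many scales, with disjoint supports and independently chosen signs.

We ask how much of his conclusion follows from the equality of the two minimax rates alone, when the class is convex. The answer is that $a_n$ must be replaced by $a_n^2$, and that no further loss occurs.

## 2 Lower bounds

A class $\mathcal F$ is a set of measurable functions with values in $[-1,1]$. Closedness and compactness refer to the supremum norm, and $\mathcal F$ is symmetric if $\mathcal F=-\mathcal F$. We use the two notions of [1].

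**Definition 1** *A positive sequence $\{a_n\}$ is a* **minimax lower rate** *for $\mathcal F$ if*

$$\limsup_{n\to\infty}\ \inf_{g_n}\ \sup_{f\in\mathcal F}\frac{R_n(f)}{a_n}>0,$$

*and an* **individual lower rate** *for $\mathcal F$ if*

$$\inf_{\{g_n\}}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\frac{R_n(f)}{a_n}>0 .$$

Individual lower rates were studied by Birgé [5] for densities, by Antos, Györfi and Kohler [2] for regression, and by Antos and Lugosi [3] for concept learning. For concept classes they have since been characterized by Bousquet et al. [6] in the realizable case and by Hanneke and Moran [12] in the agnostic case. Those two theories range over all realizable distributions and over all distributions, respectively, so they do not cover a prescribed class of regression functions. The earlier individual lower bounds for classification that we know of start from an explicit configuration, such as a hypercube or a shattered tree. Our assumption concerns minimax risks only.

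**Assumption A** *For $a_n=n^{-\gamma}$, with some $0<\gamma<1/2$,*

(i) $\inf_{\hat f_n}\sup_{f\in\mathcal F}\mathbf E_f\|\hat f_n-f\|_2^2=O(a_n^2)$,

(ii) *$\{a_n\}$ is a minimax lower rate for $\mathcal F$.*

The main result is the following.

**Theorem 1** *Let $\mu$ be arbitrary, and let $\mathcal F$ be a closed convex class satisfying Assumption A. Then $\{b_na_n^2\}$ is an individual lower rate for $\mathcal F$, for every positive sequence $b_n\to0$.*

Neither the square nor the factor $b_n$ can be removed.

**Theorem 2** *Let $0<\gamma<1/2$, and let $\mu$ be uniform on $[0,1]^2$. There are a compact convex symmetric class $\mathcal F$ satisfying Assumption A, and rules such that $R_n(f)=o(a_n^2)$ for every $f\in\mathcal F$.*

Let $\mathrm{Lip}_{\beta,d}$ be the set of $[-1,1]$-valued functions in a ball, centered at zero and of any fixed radius, of the Hölder space of smoothness $\beta$ on $[0,1]^d$. Up to constants, this is the case $q=\infty$ of the Lipschitz classes in [1]. In the next two theorems $\mu$ is uniform on $[0,1]^d$ and $a_n=n^{-\beta/(2\beta+d)}$. Condition (i) then holds for every subclass of $\mathrm{Lip}_{\beta,d}$ (see Stone [15] and [11]).

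**Theorem 3** *Let $0<\beta<1$, $d\ge1$ and $\varepsilon>0$. There is a compact convex symmetric class $\mathcal F\subset\mathrm{Lip}_{\beta,d}$ satisfying Assumption A on which a histogram rule has $R_n(f)=O(a_n^{2-\varepsilon})$ for every $f\in\mathcal F$.*

In Theorems 2 and 3 the minimax lower bound holds for all large $n$. Our last theorem shows that condition (ii) in Theorem 1 cannot be relaxed by a vanishing factor.

**Theorem 4** *Let $\beta>0$ and $d\ge1$, and let $\{b_n\}$ and $\{\epsilon_n\}$ be positive sequences tending to zero. There are a compact convex symmetric class $\mathcal F\subset\mathrm{Lip}_{\beta,d}$ with minimax lower rate $\{b_na_n\}$, and rules such that every $f\in\mathcal F$ satisfies $R_n(f)\le e^{-\epsilon_nn}$ for all $n\ge n_0(f)$.*

REMARK 1. No square appears for regression. Under the conditions of Theorem 1, no estimates satisfy $\mathbf E_f\|\hat f_n-f\|_1=O(b_na_n)$ for every $f\in\mathcal F$. This follows by a routine category argument. Truncate the estimates to $[-1,1]$. If the bound held for every $f$, Baire's theorem would make it uniform on some set $(1-w)f_0+w\mathcal F$ with $w>0$. By the simulation described after (5) below, other estimates would attain it uniformly on $\mathcal F$, contrary to (2) and (ii). On the classes of Theorems 2 and 3 (with $\varepsilon<1$), classification is therefore as hard as regression in the minimax sense and polynomially easier in the individual sense.

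REMARK 2. Theorem 1 fails for $\gamma=1/2$. On the class of constant functions, both minimax rates are $n^{-1/2}$, while the majority vote converges exponentially for each $f$.

REMARK 3. For Hölder classes, $a_n^2$ is the rate obtained by Audibert and Tsybakov [4] under the margin condition $\mu\{0<|f|\le t\}\le Ct$, which goes back to Mammen and Tsybakov [14]. The upper bounds in Theorems 2 and 3 use this mechanism. We construct convex classes in which every member satisfies such a condition (with $t^{1-\varepsilon/2}$ in Theorem 3), although the minimax rate remains $a_n$. We do not know whether the exponent 2 is sharp for subclasses of $\mathrm{Lip}_{\beta,d}$ when $\beta\ge1$.

The square in Theorem 1 comes from averaging the classification loss over a moving threshold, which produces a squared error (compare Langford and Zadrozny [13]). This gives a bad function for one sample size. The difficulty is to iterate, because that function may be bounded away from zero in the region where later sample sizes are hard. Lemmas 2–4 produce bad functions that keep a zero in this region.

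## 3 Proofs

We use the following elementary facts about $[-1,1]$-valued functions. By (1) and a coupling of the samples,

$$|R_n(f)-R_n(f')|\le(n+1)\|f-f'\|_\infty .\tag{3}$$

Pinsker's inequality and the $\chi^2$ bound on the Kullback–Leibler divergence give, with $0/0=0$,

$$\mathrm{TV}(P_f^n,P_{f'}^n)^2\le\frac n2\int\frac{(f-f')^2}{1-f'^2}\,d\mu .\tag{4}$$

By concavity,

$$f=(1-w)f'+wh,\quad 0\le w\le1,\qquad\text{implies}\qquad 1-f^2\ge w(1-h^2).\tag{5}$$

For such an $f$, a sample from $P_f$ can be simulated from a sample from $P_h$ without knowing $h$. Independently for each $i$, with probability $1-w$, replace $Y_i$ by a fresh label with mean $f'(X_i)$.

**Lemma 1** *Under Assumption A there are constants $0<c\le1\le C$ and an infinite set $\mathcal N$ of sample sizes with the following property. For each $n\in\mathcal N$ there are a random function $h$ taking finitely many values in $\mathcal F$, and a set $H_n$ with $\mu(H_n)\ge c$, such that for every $x\in H_n$*

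(a) $\mathbf E\,h(x)^2\le C^2a_n^2$,

(b) $\mathbf P\{Th(x)\le-ca_n\}\ge c$ *for every, possibly randomized, decision $T\in\{-1,1\}$ based on $n$ observations from $P_h$.*

PROOF. Take a large $N$ for which the minimax excess error is at least $c_0a_N$, where $c_0>0$ is given by (ii). Allow rules $g$ with values in $[-1,1]$ and loss $\frac12\int(|f|-gf)\,d\mu$. Replacing $g$ by its sign at most doubles the loss. These rules form a weakly compact convex subset of $L_2(\mu\otimes P_0^N)$, on which each risk is affine and weakly continuous. By the minimax theorem [10], some finitely supported prior on $\mathcal F$ has Bayes risk at least $c_0a_N/3$.

Put $n=\lfloor N/2\rfloor$. For $h$ with a finitely supported distribution $\pi$, let

$$\rho(x)=\mathbf E\min\big(\mathbf E\{h(x)^+|D_n\},\mathbf E\{h(x)^-|D_n\}\big),$$

and let $r(\pi)=\int\rho\,d\mu$ and $V(\pi)=\int\operatorname{Var}h(x)\,\mu(dx)$. Then $r(\pi)$ is the Bayes risk with $n$ observations. The constant decision $\operatorname{sign}\mathbf Eh(x)$ shows that $\rho(x)^2\le\operatorname{Var}h(x)$, so $r\le\sqrt V$.

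Let $\pi$ be the posterior of the above prior after $N-n$ observations. Then $\mathbf E\,r(\pi)\ge c_1a_n$, and (i) gives $\mathbf E\,V(\pi)\le C_1a_n^2$. Hence some realization of $\pi$ satisfies

$$r(\pi)-\frac{c_1}{2C_1a_n}V(\pi)\ge\frac{c_1a_n}2 .$$

Since $r\le\sqrt V$, it has $r\ge c_1a_n/2$ and $\sqrt V\le2C_1a_n/c_1$. Draw $h$ from this realization, and put $\tau=c_1a_n/8$. By the Paley–Zygmund and Markov inequalities, for a large constant $C_2$ the set

$$H_n=\{x:\rho(x)\ge2\tau,\ \operatorname{Var}h(x)\le C_2a_n^2\}$$

has measure bounded away from zero.

Any bounded random variable $Z$ satisfies

$$\min(\mathbf EZ^+,\mathbf EZ^-)=\mathbf EZ^+-(\mathbf EZ)^+\le\tau+\mathbf E\{(Z-\mathbf EZ)I_{\{Z\ge\tau\}}\}\le\tau+\sqrt{\operatorname{Var}Z\cdot\mathbf P\{Z\ge\tau\}} .$$

Apply this to $h(x)$ and to $-h(x)$ given $D_n$, and use the Cauchy–Schwarz inequality. For $x\in H_n$ we get $2\tau\le\tau+\sqrt{C_2a_n^2\,p}$, where

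$$p=\mathbf E\min\big(\mathbf P\{h(x)\ge\tau|D_n\},\mathbf P\{h(x)\le-\tau|D_n\}\big)=\min_T\mathbf P\{Th(x)\le-\tau\}.$$

Thus $p\ge c_1^2/(64C_2)$, which proves (b). The decision $T=\operatorname{sign}\mathbf Eh(x)$ gives $p\,(\mathbf Eh(x))^2\le\operatorname{Var}h(x)$, which proves (a). □

The next lemma is a one-sided Bayesian version of the duality between affine estimates and moduli of continuity due to Donoho and Liu [9].

**Lemma 2** *Let $h$ be a random $[-1,1]$-valued function with finitely many values, each of positive probability, and let $\mathcal K$ be their convex hull. Put $\bar h=\mathbf Eh$ and $\|v\|_*^2=\int v^2/(1-\bar h^2)\,d\mu$. Suppose that every estimate $\hat t$ based on $n$ observations from $P_h$ has $\mathbf E|\hat t-h(\xi)|\ge\rho>0$ at a point $\xi$. Then there are functions $v_+,v_-$ with*

$$\bar h+2v_\pm\in\mathcal K,\qquad\|v_\pm\|_*^2\le1/n,\qquad\pm v_\pm(\xi)\ge\rho/4 .$$

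PROOF. The seminorm is finite on $\mathcal K-\bar h$, because $\mathbf E(h-\bar h)^2\le1-\bar h^2$ pointwise. Put $t=n\rho/2$, and let $v$ maximize $v(\xi)-t\|v\|_*^2$ over $\mathcal K-\bar h$. Write $\Delta=v(\xi)-2t\|v\|_*^2$. Differentiating at $v$ towards $h-\bar h$ gives

$$\bar h(\xi)+\Delta+2t\langle v,h-\bar h\rangle_*-h(\xi)\ge0 .$$

The left side has mean $\Delta$, so its mean absolute value is also $\Delta$. Given $h$, the average

$$U=\frac1n\sum_{i=1}^n\frac{v(X_i)(Y_i-\bar h(X_i))}{1-\bar h(X_i)^2}$$

is unbiased for $\langle v,h-\bar h\rangle_*$. Each summand has unconditional second moment $\|v\|_*^2$, so the mean squared error of $U$ is at most $\|v\|_*^2/n$. The estimate $\bar h(\xi)+\Delta+2tU$ therefore shows that

$$\rho\le\Delta+2t\|v\|_*/\sqrt n\le v(\xi)-t\|v\|_*^2+t/n .$$

Hence $v(\xi)\ge\frac\rho2(1+n\|v\|_*^2)$, and $v_+=v/(2+2n\|v\|_*^2)$ has the required properties. To obtain $v_-$, repeat the argument with the functional $-v(\xi)$. □

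**Lemma 3** *For every $0<\zeta\le1/6$ there is $\epsilon>0$ such that every probability measure $\pi$ on $[0,1]$ has at least one of the following properties.*

(Spread) *There are $\theta_1<\theta_2$ in the support of $\pi$ with*

$$\int_{[\theta_1,\theta_2]}\min(\theta-\theta_1,\theta_2-\theta)\,\pi(d\theta)\ge\epsilon(\theta_2-\theta_1)^{4/3}.$$

(Thin) *There is a set $\Theta$ with $\pi(\Theta)\ge1/2$ which, for every $0<t\le1$, is covered by at most $2t^{-\zeta}$ subintervals of $[0,1]$ of length at most $t$.*

PROOF. Put $r=2^{-1/\zeta}\le1/64$ and $\epsilon=r/4$, and suppose that $\pi$ is not spread. Consider a closed interval of length $\ell>0$ with endpoints in the support. Its points at distance more than $r\ell$ from both ends have mass at most $\ell^{1/3}/4$. Remove them, and shrink each of the two remaining pieces to the convex hull of its intersection with the support.

Start from the convex hull of the support and iterate, leaving single points unchanged. After $k$ rounds there are at most $2^k$ intervals, of length at most $r^k$. The total mass removed is at most $\frac14\sum_{k\ge0}(2r^{1/3})^k\le\frac12$. Let $\Theta$ be the set that remains. To cover it, take the smallest $k$ with $r^k\le t$. □

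Now let $\mathcal F$ be as in Theorem 1, and fix the rules $\{g_n\}$. By Lemma 1(b), Lemma 2 applies at every $\xi\in H_n$ with $\rho=c^2a_n$. After decreasing $c$, we may assume that its functions satisfy $\pm v_\pm(\xi)\ge ca_n$.

Pass to an infinite subset of $\mathcal N$ along which $I_{H_n}$ converges weakly in $L_2(\mu)$ to a function $\chi$. Since $\int\chi\,d\mu\ge c$, some $H_n$ meets $\{\chi>0\}$ in a set of positive measure. For this $n$, apply Lemma 1(b) with the two constant decisions. As $h$ has finitely many values, we find $u_+,u_-\in\mathcal F$, a number $\delta>0$ and a set $S\subset\{\chi>0\}$ of positive measure such that

$$u_+\ge\delta\quad\text{and}\quad u_-\le-\delta\qquad\text{on }S .$$

These objects stay fixed. By weak convergence,

$$\lim_{n\in\mathcal N}\mu(H_n\cap B)>0\qquad\text{for every }B\subset S\text{ with }\mu(B)>0 .\tag{6}$$

Put $u_s=(1-s)u_-+su_+$ for $0\le s\le1$. Let $A\subset S$ and $\nu>0$, let $G$ be a function with $|G|\le\nu\delta/2$ on $A$, and let $J\subset[-\nu\delta/2,\nu\delta/2]$ be an interval. For $x\in A$, the affine map $s\mapsto G(x)+\nu u_s(x)$ covers $J$ and has slope at most $2\nu$. By Fubini's theorem there is an $s$ with

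$$\mu\{x\in A:G(x)+\nu u_s(x)\in J\}\ge\mu(A)\,\frac{|J|}{2\nu}.\tag{7}$$

The functions that keep a zero in $S$ form the set

$$\mathcal Z=\{f\in\mathcal F:\ \mu(S\cap\{|f|<t\})>0\text{ for all }t>0\}.$$

It is not empty. Indeed, it contains $u_s$ whenever $s$ is in the essential range of $-u_-/(u_+-u_-)$ on $S$.

**Lemma 4** *For every $0<\lambda\le c^2/16$ there are $\kappa>0$ and $n_0$ with the following property. Let $n\in\mathcal N$, $n\ge n_0$, let $f_1\in\mathcal F$, and suppose that*

$$M=\mu(H_n\cap S\cap\{|f_1|\le a_n\})>0 .$$

*Then at least one of the following holds.*

(I) *Some $f\in\mathcal Z$ has $\|f-f_1\|_\infty\le6\lambda$ and $R_n(f)\ge\kappa a_nM$.*

(II) *There are a segment $F_\theta=F+\theta v$, $0\le\theta\le1$, in $\mathcal F$ and a set $B\subset S$ with $\mu(B)\ge\kappa M$, such that $|v|\ge\kappa a_n$ and $-F/v\in[0,1]$ on $B$, and for all $\theta$*

$$\|F_\theta-f_1\|_\infty\le6\lambda,\qquad\int\frac{v^2}{1-F_\theta^2}\,d\mu\le\frac1{2n}.$$

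*In case* (II) *we necessarily have*

$$\kappa^3a_n^2M\le1/(2n).\tag{8}$$

PROOF. Take $h$ from Lemma 1, and put

$$K=\frac{2C}{\sqrt c},\qquad w=\frac{\lambda c}{2K},\qquad\tau=\frac{wca_n}4,\qquad\nu=\frac{2Ca_n}\delta .$$

The ratios $\tau/a_n$ and $\tau/\nu$ do not depend on $n$. Choose $n_0$ so that $\nu\le\lambda$, and let

$$G=(1-\lambda-w-\nu)f_1+\lambda\bar h .$$

Each candidate for $f$ or $F_\theta$ below is a convex combination of members of $\mathcal F$ in which $f_1$ has weight at least $1-3\lambda$. It therefore lies in $\mathcal F$, within $6\lambda$ of $f_1$.

On the set defining $M$, Lemma 1(a) gives $|\bar h|\le Ca_n$. So $|G|$ and $|G+w\bar h|$ are at most $Ca_n=\nu\delta/2$ there. By (7), there are an $s$ and a subset $A$ of this set with

$$\mu(A)\ge M\tau/\nu,\qquad|G+\nu u_s|\le\tau\ \text{ on }A .$$

Let $\Phi$ be the vector formed by $f_1,u_+,u_-$ and the finitely many values of $h$. For almost every $\xi\in S$, the point $\Phi(\xi)$ belongs to the support of the image of $\mu|_S$ under $\Phi$. Choose such a $\xi$ in $A$. If a member of $\mathcal F$ is a linear combination of the components of $\Phi$ and vanishes at $\xi$, then it belongs to $\mathcal Z$. Take $v_\pm$ from Lemma 2 at this $\xi$, and let

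$$A'=\{x\in A:\ \lambda|v_+(x)|\le\tau,\ \lambda|v_-(x)|\le\tau\}.$$

*Case $\mu(A')\ge\mu(A)/5$.* Put $f_h^0=G+\nu u_s+wh$. The event $\Gamma=\{|h(\xi)|\le Ka_n\}$ has probability at least $1-c/4$. On $\Gamma$,

$$|f_h^0(\xi)|\le\tau+wKa_n\le\lambda ca_n .$$

Hence there is a $v_h$, of the form $\theta v_+$ or $\theta v_-$ with $0\le\theta\le1$, for which $f_h=f_h^0+\lambda v_h$ vanishes at $\xi$. Since $\bar h+v_h\in\mathcal K$, we have $f_h\in\mathcal Z$. By (4) and (5),

$$\mathrm{TV}(P^n_{f_h},P^n_{f_h^0})\le\sqrt{\lambda/2}\le c/4 .$$

A sample from $P_{f_h^0}$ can be simulated from a sample from $P_h$. Thus Lemma 1(b) gives, for $x\in A'$,

$$\mathbf E\big\{I_\Gamma\,P^n_{f_h}\{g_n(x)h(x)\le-ca_n\}\big\}\ge c-\frac c4-\frac c4=\frac c2 .$$

On $A'$ we have $|f_h-wh|\le2\tau$, so $g_n(x)h(x)\le-ca_n$ implies $g_n(x)f_h(x)\le-2\tau$. By (1), $\mathbf E\{I_\Gamma R_n(f_h)\}\ge c\tau\mu(A')$. Some value of $h$ therefore gives (I).

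*Case $\mu(A')<\mu(A)/5$.* There are $v\in\{\lambda v_+,\lambda v_-\}$ and $\sigma\in\{-1,1\}$ such that $A''=A\cap\{\sigma v>\tau\}$ has measure at least $\mu(A)/5$. Apply (7) on $A''$ to $G+w\bar h$, with $J$ the interval between $0$ and $-\sigma\tau$. This gives $F=G+w\bar h+\nu u_{s'}$ and a set $B\subset A''$ with $\mu(B)\ge\mu(A'')\tau/(2\nu)$, on which $-F/v\in[0,1]$. Since

$$\lambda(\bar h+\theta v_\pm)=\tfrac\lambda2\bar h+\tfrac\lambda2(\bar h+2\theta v_\pm),$$

we have $F_\theta\in\mathcal F$, and (5) gives $1-F_\theta^2\ge\frac\lambda2(1-\bar h^2)$. Hence $\int v^2/(1-F_\theta^2)\,d\mu\le2\lambda/n\le1/(2n)$. This proves (II). Inequality (8) follows from $\int_Bv^2d\mu\le1/(2n)$. □

PROOF OF THEOREM 1. The main step is the following claim.

*Let $f_0\in\mathcal Z$ and $0<\lambda\le c^2/16$. For infinitely many $n$ there is an $f\in\mathcal Z$ with*

$$\|f-f_0\|_\infty\le14\lambda\qquad\text{and}\qquad R_n(f)\ge2b_na_n^2 .\tag{9}$$

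The set $S_0=S\cap\{|f_0|\le\lambda\delta/2\}$ has positive measure. By (6), $\mu(H_n\cap S_0)\ge c'>0$ for all large $n\in\mathcal N$. For such $n$, apply (7) with $G=(1-\lambda)f_0$, $\nu=\lambda$ and $J=[-a_n,a_n]$. We obtain $f_1=(1-\lambda)f_0+\lambda u_s$, within $2\lambda$ of $f_0$, for which $M\ge c'a_n$ in Lemma 4.

Fix $0<\zeta\le1/6$ with $\gamma(2+\zeta)<1$. When (II) holds, put $\theta(x)=-F(x)/v(x)$, so that

$$F_\theta(x)=v(x)(\theta-\theta(x))\qquad\text{on }B .$$

Let $\pi$ be the distribution of $\theta(X)$ given $X\in B$. By Lemmas 3 and 4, at least one of three cases occurs.

*Case 1:* (I) *holds for infinitely many $n$.* Then $R_n(f)\ge\kappa c'a_n^2$ for these $n$, and the claim follows from $b_n\to0$.

*Case 2:* (II) *holds with a spread $\pi$ for infinitely many $n$.* By (8), $a_n^3=O(1/n)$ along these $n$, so $\gamma\ge1/3$. As $\theta_1,\theta_2$ belong to the support of $\pi$, both $F_{\theta_1}$ and $F_{\theta_2}$ are in $\mathcal Z$. Put $\ell=\theta_2-\theta_1$ and $n'=\lfloor n/\ell^2\rfloor\ge n$. By (4), the distributions of their samples of size $n'$ have total variation distance at most $1/2$.

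If $x\in B$ and $\theta_1<\theta(x)<\theta_2$, the two functions have opposite signs at $x$. The two probabilities of a wrong decision at $x$ then add up to at least $1/2$. Consequently

$$R_{n'}(F_{\theta_1})+R_{n'}(F_{\theta_2})\ge\tfrac12\,\kappa a_n\,\mu(B)\,\epsilon\ell^{4/3}\ge\tfrac12\epsilon\kappa^2c'a_n^2\ell^{4\gamma}\ge\tfrac14\epsilon\kappa^2c'a_{n'}^2 .$$

The constant does not depend on $n$, so the claim follows with the sample sizes $n'$.

*Case 3:* (II) *holds with a thin $\pi$ for some $n$.* Keep this $n$ and its $F,v,B,\Theta$ fixed. The set $B^*=\{x\in B:\theta(x)\in\Theta\}$ has positive measure. By (6), $\mu(H_k\cap B^*)\ge c''>0$ for all large $k\in\mathcal N$. Cover $\Theta$ by at most $2a_k^{-\zeta}$ intervals of length at most $a_k$. Since $|v|\le1$, there is a $\theta\in[0,1]$ with

$$\mu(H_k\cap S\cap\{|F_\theta|\le a_k\})\ge c''a_k^\zeta/2 .$$

Apply Lemma 4 again, now to $F_\theta$ and the sample size $k$. For large $k$, (8) fails because $\gamma(2+\zeta)<1$. Hence (I) holds, and some $f\in\mathcal Z$ within $14\lambda$ of $f_0$ has $R_k(f)\ge\kappa c''a_k^{1+\zeta}/2$. This completes the proof of the claim.

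Start from any $f^{(0)}\in\mathcal Z$. By the claim we can choose successively $f^{(t)}\in\mathcal Z$ and $n_1<n_2<\dots$ such that $R_{n_t}(f^{(t)})\ge2b_{n_t}a_{n_t}^2$ and, for $t\ge2$,

$$\|f^{(t)}-f^{(t-1)}\|_\infty\le2^{-t}\min_{1\le s<t}\frac{b_{n_s}a_{n_s}^2}{n_s+1}.$$

The sequence converges uniformly to some $f\in\mathcal F$. By (3), $R_{n_t}(f)\ge b_{n_t}a_{n_t}^2$ for every $t$. □

The three examples share one construction. We begin with the usual bumps, as in [1] and [15], and attach to each of them a very small global term. Fix an infinitely differentiable $m:\mathcal R^d\to[0,1]$, not identically zero, with support in $(0,1)^d$. For a cube $Q_k$ with side $\ell$ and lower corner $y$, put $m_k(x)=\ell^\beta m((x-y)/\ell)$. Our classes consist of the functions

$$f_z=\psi+\varphi,\qquad\psi=\kappa_0\sum_kz_km_k,\qquad\varphi=\kappa_0\sum_k\delta_kz_k\phi_k,\qquad z\in\mathcal C .\tag{10}$$

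Here $0<\kappa_0\le1/4$ is a small constant, $0<\delta_k\le2^{-k}$, and the functions $\phi_k$ are uniformly bounded. In each example $\mathcal C$ is convex, symmetric and compact in the product topology, and both series converge uniformly in $x$ and $z$. The class is thus compact, convex and symmetric.

We need a standard form of Assouad's bound. Take non-overlapping cubes $Q_k$ of a common side $\ell$ and total measure $V$, and a function $f_0$ that vanishes on them. If $0<\omega\le1/4$ and $n\ell^{2\beta+d}\le1$, then every rule satisfies

$$\max_{\sigma_k=\pm1}R_n\Big(f_0+\omega\sum_k\sigma_km_k\Big)\ge\frac14\,\omega V\ell^\beta\int m(x)\,dx .\tag{11}$$

Indeed, by (4), changing one sign moves the distribution of the sample by at most $1/2$ in total variation. Averaging (1) over the signs gives (11).

For Theorems 2 and 3, fix an integer $p\ge2$ and take $\delta_k=2^{-k}$. Let $Q_1,Q_2,\dots$ list, level by level, the $p$-adic subcubes of $[0,1]^d$ of side $p^{-j}$, $j\ge1$. Put

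$$z_j^*=\max\{|z_k|:Q_k\text{ has level }j\},\qquad\mathcal C=\Big\{z:\sum_jz_j^*\le1\Big\}.$$

Given $n$, take the smallest $j$ with $np^{-j(2\beta+d)}\le1$. Let $z_k=\pm1$ on level $j$ and $z_k=0$ elsewhere. Then $\|\varphi\|_\infty=O(2^{-p^{j-1}})$, which decreases faster than any power of $n$. By (11) and (3), the minimax excess error is at least a constant times $n^{-\beta/(2\beta+d)}$ for all large $n$. So (ii) holds.

PROOF OF THEOREM 2. Write $X=(X',U)$. Use the bumps in the variable $X'$, with $d=1$ and with $\beta$ determined by $\gamma=\beta/(2\beta+1)$. Let the $\phi_k$ be functions of $U$ such that the variables $\phi_k(U)$ are independent and uniform on $[-1,1]$. They can be formed from disjoint sets of binary digits of $U$.

Put $e_k=\kappa_0\delta_kz_k$. Then $e_k=3\mathbf E\{Y\phi_k(U)\}$. Estimating these coefficients by sample means for $k\le\log_2n$ gives an estimate $\hat\varphi_n$ with

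$$\mathbf E\|\hat\varphi_n-\varphi\|_\infty^2=O(n^{-1}\log^2n)$$

uniformly in $z$.

Next, $\mathbf E\{Y|X'\}=\psi(X')$. The bumps of levels at most $J$ span a space of dimension at most $2p^J$. Compute the orthogonal series estimate on this space from half of the sample, and truncate it to $[-1,1]$. Its mean squared $L_2$ error is at most

$$O(p^J/n)+p^{-2J\beta}\Big(\sum_{j>J}z_j^*\Big)^2.\tag{12}$$

Select $J\le n$ by least squares on the other half. Since labels and estimates are bounded, the selected estimate $\hat\psi_n$ has mean squared error at most twice the minimum of (12), plus $O(n^{-1}\log n)$ [11, Theorem 7.1]. This is $O(a_n^2)$ uniformly in $z$, which proves (i). For fixed $z$ it is $o(a_n^2)$. To see this, take $p^J$ close to an arbitrarily small multiple of $n^{1/(2\beta+1)}$, and use $\sum_{j>J}z_j^*\to0$.

Let $g_n$ be the sign of $\hat\psi_n+\hat\varphi_n$. If $z=0$, then $R_n(f_z)=0$. Otherwise some $e_k$ is nonzero, and for every $x'$ the variable $f_z(x',U)$ has a density bounded by $1/(2|e_k|)$. A wrong decision at $(x',u)$ requires

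$$|f_z(x',u)|\le\Delta(x')=|\hat\psi_n(x')-\psi(x')|+\|\hat\varphi_n-\varphi\|_\infty .$$

Integrating first over $u$ gives $R_n(f_z)\le\mathbf E\|\Delta\|_2^2/(2|e_k|)=o(a_n^2)$. □

PROOF OF THEOREM 3. Assume $\varepsilon<1$, and choose $p$ with $p^{1-\beta}\ge4$ and $p^{\beta\varepsilon/4}\ge21$. Let $\Lambda(t)$ be the distance from $t$ to the nearest integer, and put $\alpha_k=\frac12-\frac1{2k}$. Use the series of Takagi type

$$\phi_k(x)=\sum_{j\ge1}j^{-\alpha_k}p^{-j\beta}\Lambda(p^jx_1).$$

Then $\varphi=\sum_j\varphi_j$, where

$$\varphi_j(x)=\Omega_jp^{-j\beta}\Lambda(p^jx_1),\qquad\Omega_j=\kappa_0\sum_k\delta_kz_kj^{-\alpha_k}.$$

Suppose that functions $G_i$ are bounded by $A_ip^{-i\beta}$ and have Lipschitz constants at most $A_ip^{i(1-\beta)}$. Over distances at most $p^{-j}$, their sum then varies by at most

$$2p^{-j\beta}\sum_iA_i\,p^{-|i-j|\min(\beta,1-\beta)} .$$

Applied to the levels of $\psi$ and to the $\varphi_i$, this shows that $f_z\in\mathrm{Lip}_{\beta,d}$ when $\kappa_0$ is small. So Assumption A holds. It also shows that $\psi$ varies by at most $s_jp^{-j\beta}$ over such distances, where $\sum_js_j<\infty$.

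Fix $z\ne0$, and let $k$ be its first nonzero index. Since the $\alpha_k$ increase strictly, dominated convergence gives $\Omega_j\sim\kappa_0\delta_kz_kj^{-\alpha_k}$. Summing geometric series, we find that for some $c_z>0$ and all large $j$:

- $|\Omega_j|\ge c_zj^{-1/2}$;
- $\sum_{i<j}\varphi_i$ has Lipschitz constant at most $\frac12|\Omega_j|p^{j(1-\beta)}$;
- $\|\sum_{i>j}\varphi_i\|_\infty\le|\Omega_j|p^{-(j+1)\beta}$.

Call $j$ good if these three properties hold and $s_j\le|\Omega_j|p^{-\beta}$. Because $\sum_js_j<\infty$, all but $O(\sqrt J)$ of the levels $j<J$ are good.

Put $t_J=c_zJ^{-1/2}p^{-J\beta}$. Fix $x_2,\dots,x_d$, and consider the set of $x_1$ where $|f_z|\le t_J$. Let $j<J$ be good. On either half of a $p$-adic interval of level $j$, the function $\sum_{i\le j}\varphi_i$ is monotone, with slope at least $\frac12|\Omega_j|p^{j(1-\beta)}$ in absolute value. Between two points of our set in that half, it changes by at most

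$$2t_J+2|\Omega_j|p^{-(j+1)\beta}+s_jp^{-j\beta}\le5|\Omega_j|p^{-(j+1)\beta}.$$

Two such points are therefore within $10p^{-j-\beta}$ of each other. So the set meets at most $2(10p^{1-\beta}+2)\le21p^{1-\beta}$ of the $p$ subintervals of the next level. Multiplying over the good levels and integrating over $x_2,\dots,x_d$, we obtain

$$\mu\{|f_z|\le t_J\}\le p^{-\beta(1-\varepsilon/4)(J-O(\sqrt J))}.$$

Since $\log(1/t_J)\sim J\beta\log p$, it follows that $\mu\{|f_z|\le t\}=O(t^{1-\varepsilon/2})$.

Let $g_n$ be the majority vote in cubic cells of side $1/\lceil n^{1/(2\beta+d)}\rceil$. The function $f_z$ varies by $O(a_n)$ in a cell, and a cell has measure of order $1/(na_n^2)$. By Bernstein's inequality, a wrong decision at a point with $|f_z(x)|>a_n\log n$ has probability at most $e^{-c\log^2n}$, for some $c>0$ and all large $n$. Hence

$$R_n(f_z)\le a_n\log n\cdot\mu\{|f_z|\le a_n\log n\}+e^{-c\log^2n}=O(a_n^{2-\varepsilon}).$$

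For $z=0$ the excess error is zero. □

REMARK 4. The gain in Theorem 3 is due entirely to the small terms $\delta_k\phi_k$. If they are deleted, every $\{b_na_n\}$ with $b_n\to0$ is an individual lower rate, as in [1]. To see this, take disjoint $p$-adic cubes $B_1,B_2,\dots$. At step $t$, add the bumps of a sufficiently high level inside $B_t$, with coefficients $z_k=\pm2^{-t}$ chosen by (11). Then pass to the limit as at the end of the proof of Theorem 1.

PROOF OF THEOREM 4. Take disjoint cubes $B_t\subset[0,1]^d$ of side $2^{-t}$, $t\ge1$. Divide $B_t$ into equal cubes of side $\ell_t$. Choose the $\ell_t$ so small that $n_t=\lfloor\ell_t^{-(2\beta+d)}\rfloor$ increases and $b_{n_t}\le2^{-t(d+1)}$. List the small cubes block by block as $Q_1,Q_2,\dots$. For $Q_k\subset B_t$ put

$$\omega_k=2^{-t},\qquad\delta_k=2^{-k-t(d+1)}n_t^{-2}.$$

With $\alpha_k$ as in the previous proof, use (10) with

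$$\mathcal C=\{z:|z_k|\le\omega_k\text{ for all }k\},\qquad\phi_k=\sum_i\omega_i^{\alpha_k}m_i .$$

Then

$$f_z=\kappa_0\sum_i\Omega_im_i,\qquad\Omega_i=z_i+\sum_k\delta_kz_k\omega_i^{\alpha_k}.$$

The bumps have disjoint supports and $|\Omega_i|\le2$. So $f_z\in\mathrm{Lip}_{\beta,d}$ for small $\kappa_0$ (see the proof of Corollaries 1 and 2 in [1]).

Take $z_k=\pm2^{-t}$ on block $t$ and $z_k=0$ elsewhere. By (11) and (3), the minimax excess error at $n_t$ is at least $2^{-t(d+1)}(c\,a_{n_t}-2/n_t)$, for a constant $c>0$. Thus $\{b_na_n\}$ is a minimax lower rate.

Now fix $z\ne0$, with first nonzero index $k$. Then $\Omega_i/\omega_i^{\alpha_k}\to\delta_kz_k$ as $i\to\infty$. Hence the $\Omega_i$ are eventually nonzero and of one sign. Moreover, there is a $c_z>0$ such that $|\Omega_i|\ge c_z\omega_i$ whenever $\Omega_i\ne0$.

We may assume $\epsilon_n\ge n^{-1/2}$. Choose integers $I_n\le n$, independent of $z$, that tend to infinity so slowly that $\min_{i\le I_n}\omega_i^2\|m_i\|_2^4\ge\sqrt{\epsilon_n}$ for large $n$. On $Q_i$, let $g_n$ be the sign of

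$$\sum_{l=1}^nY_l\,m_{\min(i,I_n)}(X_l),$$

and let $g_n=1$ outside the cubes. For large $n$, the excess loss is zero unless one of the decisions with $i\le I_n$ and $\Omega_i\ne0$ is wrong. For such an $i$ the summands have mean $\kappa_0\Omega_i\|m_i\|_2^2$. Hoeffding's inequality gives

$$R_n(f_z)\le n\exp\big(-\tfrac12\kappa_0^2c_z^2\,n\sqrt{\epsilon_n}\big)\le e^{-\epsilon_nn}$$

for all large $n$. For $z=0$ the excess error is zero. □
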